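# A Short Proof of Bounded Metric Subregularity and Linear Convergence for Structured Nonsmooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye, Yuan, Zeng and Zhang proved that, for a class of structured convex problems, bounded metric subregularity passes from the subdifferential of the regularizer to that of the objective whenever one inverse image is polyhedral. They deduced linear convergence of the randomized block coordinate proximal gradient method (R-BCPGM) for the group LASSO. We give a short proof that uses only elementary convexity. The polyhedral part reduces to checking an inequality at finitely many vertices, and the analytic part to one proximal step. Hoffman's bound, Robinson's theorem, Ekeland's principle and calm intersection theorems are not needed. The proof gives an explicit modulus and removes the Lipschitz assumption on the gradient from the subregularity theorem.

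**Keywords** Metric subregularity · Quadratic growth · Group LASSO · Randomized block coordinate method · Linear convergence

**Mathematics Subject Classification** 90C25 · 49J52 · 49J53

## 1 Introduction

Many regularized estimation problems can be written as

$$\min_x\ F(x):=f(x)+g(x), \tag{1}$$

with a smooth loss $f$ and a possibly nonsmooth regularizer $g$. The following is assumed throughout.

**Assumption 1** *The functions $f,g:\mathbb R^n\to(-\infty,\infty]$ are proper, lower semicontinuous (lsc) and convex. Moreover,*

*(i) $\operatorname{dom}f$ is open and $f$ is differentiable on it;*

*(ii) the optimal value $F^*$ is finite and the solution set $\mathcal X$ is nonempty.*

When $g(x)=\sum_{i=1}^N g_i(x_i)$ splits over blocks of variables, (1) can be solved one block at a time. Below, $L_i$ is a Lipschitz constant of the partial gradient $\nabla_i f$ and $C$ is a fixed constant. The case $N=1$ is the proximal gradient method.

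> **Algorithm 1** R-BCPGM.
>
> Start from $x^0\in\operatorname{dom}F$. At step $k$, draw $i$ uniformly from $\{1,\dots,N\}$, independently of the past, and take $c_i^k\in[L_i,C]$. Keep the other blocks and set
> $$x_i^{k+1}=\arg\min_u\Big\{\langle\nabla_if(x^k),u-x_i^k\rangle+\tfrac{c_i^k}{2}\|u-x_i^k\|^2+g_i(u)\Big\}.$$

Without strong convexity, linear rates are usually derived from error bounds. This approach goes back to Luo and Tseng [8], and Tseng [13] applied it to the group LASSO. For Algorithm 1, Ye, Yuan, Zeng and Zhang [14] use bounded metric subregularity: every bounded set $V$ admits $\kappa>0$ such that

$$\operatorname{dist}(x,\mathcal X)\le\kappa\operatorname{dist}(0,\partial F(x)),\qquad\forall x\in V. \tag{2}$$

Their main theorem [14, Theorem 3] concerns losses $f(x)=h(Ax)+\langle q,x\rangle$ with $h$ locally strongly convex. Let $\bar x\in\mathcal X$ and $\bar\zeta=\nabla f(\bar x)$. The theorem says that (2) holds if $\partial g$ is bounded metrically subregular at $(\bar x,-\bar\zeta)$ and $(\partial g)^{-1}(-\bar\zeta)$ is a convex polyhedron. Their results on the group LASSO are derived from it.

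Two methods of proof are known. The first, due to Zhou and So [16] for compact $\mathcal X$, passes through the calmness of a perturbed solution map. It is completed in [16] by bounded linear regularity [2], and in [14] by an intersection theorem and Robinson's theorem on polyhedral multifunctions [11].

The second, due to Drusvyatskiy and Lewis [4, Section 4] and also stated for compact $\mathcal X$, adds quadratic growth estimates for the two summands of $F$. It is the simplest earlier argument we know. To yield the theorem above, it needs two imported results. One is bounded linear regularity of polyhedra, a form of Hoffman's bound [6]. The other is the implication from subregularity to quadratic growth, proved in [1, 5] by Ekeland's principle. Hoffman's bound also underlies recent treatments such as [3].

Quoting Hoffman's bound leaves out part of the work, because on bounded sets it is a special case of the theorem: take $h=\frac12\|\cdot-b\|^2$ and let $g$ be the indicator function of a polyhedron. We keep the additive splitting of [4] and dispense with both imported results. Our contributions are as follows.

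- On a bounded set, the polyhedral estimate compares a convex function with a piecewise affine one, so it only has to be checked at vertices (Lemma 1). Subregularity gives quadratic growth on the same ball after one proximal step (Lemma 2). The main theorem (Theorem 2) then follows from the Cauchy–Schwarz inequality. Its complete proof consists of Section 2 and Section 4 up to Theorem 2.
- The same two lemmas give the results of [14] on the R-BCPGM, the group LASSO and polyhedral subdifferentials (Corollary 1, Theorems 3 and 4), together with an explicit modulus (Theorem 5).

**Table 1** Ingredients of the proofs

| Proof | Polyhedral step | Use of the hypothesis on $\partial g$ | Unbounded $\mathcal X$ |
|---|---|---|---|
| [16] | Hoffman's bound, linear regularity | perturbed solution map | no |
| [14] | Robinson's theorem, intersection theorem | perturbed solution map | yes |
| [4] | linear regularity | Ekeland's principle, through [1, 5] | no |
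| Here | check at vertices | one proximal step | yes |

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. The distance to the empty set is $+\infty$. Balls may be open or closed and have finite positive radius. The only fact we use about polyhedra is that a bounded convex polyhedron, or polytope, is the convex hull of its finitely many vertices [12, Sections 18–19].

### 2.1 Background on Subregularity and Polyhedra

**Definition 1** Let $\Psi:\mathbb R^n\rightrightarrows\mathbb R^n$ and $\bar v\in\Psi(\bar x)$. For a ball $B$ centered at $\bar x$, consider the condition that some modulus $\kappa>0$ satisfies

$$\operatorname{dist}(x,\Psi^{-1}(\bar v))\le\kappa\operatorname{dist}(\bar v,\Psi(x)),\qquad\forall x\in B.$$

The map $\Psi$ is *metrically subregular* at $(\bar x,\bar v)$ if this holds for some such ball. It is *bounded metrically subregular* there [15] if this holds for every such ball.

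**Lemma 1** (Checking at vertices) *Let $K\subseteq\mathbb R^d$ be a finite union of convex polyhedra and let $T:\mathbb R^d\to\mathbb R^m$ be affine. Let $S$ be a nonempty convex set containing $\{p\in K\mid Tp=0\}$. For every bounded set $V$ there is $\theta\ge0$ such that*

$$\operatorname{dist}(p,S)\le\theta\|Tp\|,\qquad\forall p\in K\cap V.$$

*Proof* Enclose $V$ in a closed cube $Q$. The sign conditions $\pm(Tp)_j\ge0$ cut $K\cap Q$ into finitely many polytopes, on each of which $\|Tp\|_1$ is affine. Let $\theta_1$ be the largest ratio $\operatorname{dist}(w,S)/\|Tw\|_1$ over their vertices $w$ with $Tw\ne0$, or $0$ if there are none. The other vertices lie in $S$.

On each polytope, the function $\operatorname{dist}(p,S)-\theta_1\|Tp\|_1$ is convex and is nonpositive at the vertices. Hence it is nonpositive throughout. Take $\theta=\sqrt m\,\theta_1$. □

The statement is a bounded form of Hoffman's bound. The proof is the vertex principle of linear programming, and this use of it may well be folklore.

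### 2.2 Subregularity Versus Quadratic Growth

**Lemma 2** (One proximal step) *Let $\varphi$ be proper, lsc and convex, with minimum value $0$ and set of minimizers $S$. Let $B$ be a ball centered at $\bar x\in S$. For $\gamma,\kappa>0$, consider*

$$\operatorname{dist}^2(x,S)\le\gamma\,\varphi(x),\qquad\forall x\in B, \tag{3}$$

$$\operatorname{dist}(x,S)\le\kappa\operatorname{dist}(0,\partial\varphi(x)),\qquad\forall x\in B. \tag{4}$$

*Then (3) implies (4) with $\kappa=\gamma$, and (4) implies (3) with $\gamma=4\kappa$.*

*Proof* If $\xi\in\partial\varphi(x)$ and $z$ is the projection of $x$ onto $S$, then $\varphi(x)\le\langle\xi,x-z\rangle\le\|\xi\|\operatorname{dist}(x,S)$. This gives the first implication.

For the second, take $x\in B$ and let $y$ minimize $\varphi+\frac1{2\kappa}\|\cdot-x\|^2$, so that $\xi:=(x-y)/\kappa\in\partial\varphi(y)$. Since $\langle x-y,y-\bar x\rangle\ge\kappa\varphi(y)\ge0$, we have $\|y-\bar x\|\le\|x-\bar x\|$, and so $y\in B$. By (4), $\operatorname{dist}(y,S)\le\|x-y\|$. Therefore

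$$\operatorname{dist}^2(x,S)\le4\|x-y\|^2=4\kappa\langle\xi,x-y\rangle\le4\kappa\big(\varphi(x)-\varphi(y)\big)\le4\kappa\,\varphi(x).\qquad\square$$

The equivalence itself is due to Aragón Artacho and Geoffroy [1]. The proof above joins the estimate at a proximal point in [4, Theorem 3.4] to a sufficient decrease inequality, of the kind used for projected gradient steps in [9].

## 3 Linear Convergence Rate of the R-BCPGM

In this section $g$ is block separable, $\operatorname{dom}g\subseteq\operatorname{dom}f$, and $\nabla_if$ is Lipschitz on $\operatorname{dom}g$ with constant $L_i>0$. The last two conditions follow from [14, Assumption 1]. Indeed, there $f$ is smooth on a closed set $\Omega\supseteq\operatorname{dom}F$. Thus $\operatorname{dom}F=\Omega\cap\operatorname{dom}g$ is both open and closed in the convex set $\operatorname{dom}g$, and so equals it.

The next argument is the standard comparison with a point on the segment toward the solution set; see [10] and also [7].

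**Theorem 1** *Suppose that some $\kappa>0$ satisfies $\operatorname{dist}^2(x^k,\mathcal X)\le\kappa(F(x^k)-F^*)$ for every $k$ and every outcome of the draws. Then*

$$\mathbb E[F(x^k)-F^*]\le\Big(1-\frac1{2N(1+C\kappa)}\Big)^k\big(F(x^0)-F^*\big),\qquad k\ge0.$$

*Proof* Put $x=x^k$ and $\Delta=F(x)-F^*$, and let $\mathbb E_k$ denote expectation given the earlier draws. If block $i$ is drawn, the descent lemma and the minimality of $x_i^{k+1}$ give, for every $y$,

$$F(x^{k+1})-F(x)\le\langle\nabla_if(x),y_i-x_i\rangle+\tfrac C2\|y_i-x_i\|^2+g_i(y_i)-g_i(x_i).$$

The choice $y=x$ shows that $F(x^k)$ never increases. Summing over $i$ gives

$$N\,\mathbb E_k[F(x^{k+1})-F(x)]\le\psi(y):=\langle\nabla f(x),y-x\rangle+\tfrac C2\|y-x\|^2+g(y)-g(x). \tag{5}$$

So far the growth hypothesis has not been used. Let $z$ be the projection of $x$ onto $\mathcal X$, and take $y=x+t(z-x)$ with $t=1/(1+C\kappa)$. By convexity of $f$ and $F$ and the hypothesis,

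$$\psi(y)\le F(y)-F(x)+\tfrac C2\|y-x\|^2\le-t\Delta+\tfrac12C\kappa t^2\Delta\le-\tfrac t2\Delta.$$

Insert this in (5), take expectations and iterate. □

**Corollary 1** ([14, Corollary 1 and Theorem 1]) *There is $\rho\in(0,1)$ with $\mathbb E[F(x^k)-F^*]\le\rho^k(F(x^0)-F^*)$ for all $k$ in each of the following cases.*

*(i) $\partial F$ is bounded metrically subregular at $(\bar x,0)$ for some $\bar x\in\mathcal X$, and the iterates stay in a fixed bounded set. The latter is automatic if $F$ is level bounded.*

*(ii) For some fixed $\kappa'$, the iterates satisfy $\operatorname{dist}(x^{k+1},\mathcal X)\le\kappa'\|x^k-\hat x^k\|$, where $\hat x^k=(I+\frac1C\partial g)^{-1}(x^k-\frac1C\nabla f(x^k))$.*

*Proof* We check the hypothesis of Theorem 1. In case (i), apply Lemma 2 to $F-F^*$.

In case (ii), $\hat x^k$ minimizes the $C$-strongly convex function $\psi$, and $\psi(x^k)=0$. Hence (5) gives $\frac C2\|x^k-\hat x^k\|^2\le-\psi(\hat x^k)\le N\Delta$. Likewise, strong convexity of the block subproblem gives $\frac{L_i}2\|x^k-x^{k+1}\|^2\le F(x^k)-F(x^{k+1})\le\Delta$. Thus

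$$\operatorname{dist}(x^k,\mathcal X)\le\|x^k-x^{k+1}\|+\kappa'\|x^k-\hat x^k\|\le\Big(\sqrt{2/\min\nolimits_iL_i}+\kappa'\sqrt{2N/C}\Big)\sqrt\Delta.\qquad\square$$

## 4 Subregularity of Structured Convex Models

The following is [14, Assumption 2] without the Lipschitz condition on $\nabla h$.

**Assumption 2** *We have $f(x)=h(Ax)+\langle q,x\rangle$, where $A\in\mathbb R^{m\times n}$, $q\in\mathbb R^n$, and $h$ is proper, lsc and convex. Moreover,*

*(i) $\operatorname{dom}h$ is open and $h$ is differentiable on it;*

*(ii) $h$ is strongly convex on each compact convex subset of $\operatorname{dom}h$.*

Fix $\bar x\in\mathcal X$ and a ball $B$ of radius $R$ centered at $\bar x$. Define

$$\bar y:=A\bar x,\qquad\bar\zeta:=A^T\nabla h(\bar y)+q,\qquad G(x):=g(x)-g(\bar x)+\langle\bar\zeta,x-\bar x\rangle.$$

The optimality condition $-\bar\zeta\in\partial g(\bar x)$ says that $G\ge0$. Also $\partial G=\partial g+\bar\zeta$, so

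$$P:=(\partial g)^{-1}(-\bar\zeta)=\{x\mid G(x)=0\}$$

is a closed convex set containing $\bar x$.

**Lemma 3** *Under Assumption 2, $\mathcal X=\{p\in P\mid Ap=\bar y\}$, and there is $\sigma>0$ such that*

$$F(x)-F^*\ge\tfrac\sigma2\|Ax-\bar y\|^2+G(x),\qquad\forall x\in B. \tag{6}$$

*Proof* Put $H(u):=h(\bar y+u)-h(\bar y)-\langle\nabla h(\bar y),u\rangle$. Then

$$F(x)-F^*=H(Ax-\bar y)+G(x).$$

There are $\varepsilon,\sigma_0>0$ such that $H(u)\ge\frac{\sigma_0}2\|u\|^2$ for $\|u\|\le\varepsilon$. Choose $t\in(0,1]$ with $t\|A\|R\le\varepsilon$. Since $H$ is convex and $H(0)=0$, we have $H(u)\ge H(tu)/t\ge\frac{t\sigma_0}2\|u\|^2$ for $\|u\|\le\|A\|R$. This is (6) with $\sigma=t\sigma_0$. The formula for $\mathcal X$ follows because $H(u)>0$ for all $u\ne0$. □

We now combine the two terms of (6), following [4, Theorem 4.2].

**Proposition 1** *Let Assumption 2 hold, and let $\gamma>0$ and $\theta\ge0$ satisfy*

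$$\operatorname{dist}^2(x,P)\le\gamma\,G(x),\qquad\forall x\in B, \tag{7}$$

$$\operatorname{dist}(p,\mathcal X)\le\theta\|Ap-\bar y\|,\qquad\forall p\in P\cap B. \tag{8}$$

*Put $\kappa:=2\theta^2/\sigma+\gamma(1+\theta\|A\|)^2$. Then, for every $x\in B$,*

$$\operatorname{dist}^2(x,\mathcal X)\le\kappa\big(F(x)-F^*\big)\quad\text{and}\quad\operatorname{dist}(x,\mathcal X)\le\kappa\operatorname{dist}(0,\partial F(x)).$$

*Proof* The projection $p$ of $x$ onto $P$ lies in $B$, because $\bar x\in P$ and projections are nonexpansive. By (8),

$$\operatorname{dist}(x,\mathcal X)\le\|x-p\|+\theta\|Ap-\bar y\|\le\theta\|Ax-\bar y\|+(1+\theta\|A\|)\operatorname{dist}(x,P). \tag{9}$$

The Cauchy–Schwarz inequality, (7) and (6) now give

$$\operatorname{dist}^2(x,\mathcal X)\le\kappa\Big(\tfrac\sigma2\|Ax-\bar y\|^2+\tfrac1\gamma\operatorname{dist}^2(x,P)\Big)\le\kappa\big(F(x)-F^*\big).$$

The second assertion follows from Lemma 2. □

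### 4.1 Scenario 1: $\partial g$ Is Subregular and $P$ Is Polyhedral

**Theorem 2** (Main theorem; [14, Theorem 3 and Corollary 3]) *Let Assumption 2 hold and let $P$ be a convex polyhedron. If $\partial g$ is bounded metrically subregular at $(\bar x,-\bar\zeta)$, then $\partial F$ is bounded metrically subregular at $(\bar x,0)$. The same is true with "bounded" deleted from both the hypothesis and the conclusion.*

*Proof* Let $B$ be any ball centered at $\bar x$ on which $\partial g$ is subregular, say with modulus $\kappa_g$. Lemma 2, applied to $G$, gives (7) with $\gamma=4\kappa_g$. Lemma 1, with $K=P$, $Tp=Ap-\bar y$ and $S=\mathcal X$, gives (8). By Proposition 1, $\partial F$ is subregular on the same ball. □

### 4.2 Scenario 2: $g$ Is the Group LASSO Regularizer

Let $g(x)=\sum_{J\in\mathcal J}\omega_J\|x_J\|$, where $\mathcal J$ partitions $\{1,\dots,n\}$ and $\omega_J\ge0$. Here (7) can be checked directly, without computing $\partial g$. The comparison point $\|x_J\|u$ used below also appears in [14, Lemma 4].

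**Theorem 3** ([14, Theorem 4]) *Let Assumption 2 hold and let $g$ be the group LASSO regularizer. Then $\partial F$ is bounded metrically subregular at $(\bar x,0)$ for every $\bar x\in\mathcal X$.*

*Proof* The positively homogeneous function $g+\langle\bar\zeta,\cdot\rangle$ is minimized at $\bar x$, so its minimum is $0$. Hence

$$G(x)=\sum_JG_J(x_J),\qquad G_J(x_J):=\omega_J\|x_J\|+\langle\bar\zeta_J,x_J\rangle\ge0.$$

In particular $\|\bar\zeta_J\|\le\omega_J$, and $P$ is the product of the zero sets $P_J$ of the functions $G_J$. Choose $M$ with $\|x\|\le M$ on $B$, and let $x\in B$.

- If $\omega_J=0$, then $G_J=0$ and $P_J$ is the whole space.
- If $\|\bar\zeta_J\|<\omega_J$, then $G_J(x_J)\ge\delta_J\|x_J\|$ with $\delta_J:=\omega_J-\|\bar\zeta_J\|$. So $P_J=\{0\}$ and $\|x_J\|^2\le MG_J(x_J)/\delta_J$.
- If $\|\bar\zeta_J\|=\omega_J>0$, then $P_J$ is the ray generated by the unit vector $u=-\bar\zeta_J/\omega_J$. With $\delta_J:=\omega_J/2$,
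$$\operatorname{dist}^2(x_J,P_J)\le\big\|x_J-\|x_J\|u\big\|^2=2\|x_J\|\big(\|x_J\|-\langle u,x_J\rangle\big)\le MG_J(x_J)/\delta_J.$$

Summing over $J$ gives (7) with $\gamma=M/\delta$, where $\delta$ is the smallest $\delta_J$, or $1$ if all weights vanish. Since $P$ is a polyhedron, Lemma 1 gives (8), and Proposition 1 applies. □

**Corollary 2** *Under the assumptions of Theorem 3 and Section 3, the R-BCPGM converges linearly in expected objective value if its iterates stay in a fixed bounded set. If $q=0$, no boundedness assumption is needed.*

*Proof* The first claim is Corollary 1(i). If $q=0$, then $F$ is invariant under translation by the subspace $W=\{w\mid Aw=0,\ g(w)=0\}$. The function $\|Ax\|+g(x)$ is a norm on $W^\perp$ and is constant on $\mathcal X$, so $\mathcal X\cap W^\perp$ is nonempty and bounded.

An lsc convex function with one nonempty bounded level set is level bounded [12, Corollary 8.7.1]. Thus $\{x\in W^\perp\mid F(x)\le F(x^0)\}$ is bounded, and the growth inequality of Proposition 1 holds on it. By invariance, that inequality holds wherever $F(x)\le F(x^0)$, and Theorem 1 applies. □

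### 4.3 Scenario 3: $\partial g$ Is a Polyhedral Multifunction

**Theorem 4** ([14, Theorem 2]) *Let Assumption 2 hold and let the graph of $\partial g$ be a finite union of convex polyhedra. Then $\partial F$ is bounded metrically subregular at $(\bar x,0)$ for every $\bar x\in\mathcal X$.*

*Proof* Apply Lemma 1 with $K=\operatorname{gph}\partial G$, $T(x,w)=w$ and $S=P\times\mathbb R^n$. It gives $\theta'$ such that $\operatorname{dist}(x,P)\le\theta'\|w\|$ whenever $x\in B$, $w\in\partial G(x)$ and $\|w\|\le1$. If $\|w\|>1$, then $\operatorname{dist}(x,P)\le R\le R\|w\|$. So $\partial g$ is subregular on $B$.

The set $P=\{x\mid(x,0)\in K\}$ is a finite union of convex polyhedra, which is all that the proof of Theorem 2 requires. □

## 5 Estimates of the Modulus

Proposition 1 does not require $P$ to be polyhedral. Condition (8) is exactly the calmness, with modulus $\theta$ on $B$, of the map $\widehat\Gamma(u)=\{p\in P\mid Ap-\bar y=u\}$ used in [14]. The next statement therefore contains [14, Theorem 5].

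**Theorem 5** *Let Assumption 2 and (8) hold, and let $\partial g$ be subregular at $(\bar x,-\bar\zeta)$ on $B$ with modulus $\kappa_g$. Then $\partial F$ is subregular at $(\bar x,0)$ on $B$ with modulus*

$$\kappa=\frac{2\theta^2}\sigma+4\kappa_g(1+\theta\|A\|)^2. \tag{10}$$

*For the group LASSO, and in particular for the LASSO, $4\kappa_g$ may be replaced by the constant $M/\delta$ from the proof of Theorem 3.*

*Proof* Use Proposition 1 with $\gamma=4\kappa_g$ from Lemma 2, or with $\gamma=M/\delta$. □

For polyhedral $P$, the proof of Lemma 1 gives $\theta$ as a maximum over finitely many vertices, though there may be exponentially many. Any Hoffman constant for which (8) holds can be used instead.

*Remark 1* The modulus (10) is affine in $\kappa_g$, whereas that of [14, Theorem 7] grows quadratically in $\kappa_g$. The latter can still be smaller for some data, and it also follows from (9).

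Suppose that $A\ne0$ has smallest nonzero singular value $s$. Suppose also that, on $A(B)\subseteq\operatorname{dom}h$, the function $h$ is $\sigma$-strongly convex with $L_h$-Lipschitz gradient. For $x\in B$ and $\xi\in\partial F(x)$, put $d=\operatorname{dist}(x,\mathcal X)$ and $r=\|Ax-\bar y\|$. We have $\xi-\nabla f(x)\in\partial g(x)$. As in [14, (15)–(16)], subregularity and monotonicity of $\partial g$ then give

$$\operatorname{dist}(x,P)\le\kappa_g(\|\xi\|+\|A\|L_hr),\qquad\sigma r^2\le\|\xi\|d.$$

Let $\kappa_1=(1+\theta\|A\|)\max\{1/s,\kappa_g\}$ and $c=\kappa_1(1+\|A\|L_h)/(2\sqrt\sigma)$. Since $\theta\le\kappa_1$, (9) yields $d\le\kappa_1\|\xi\|+2c\sqrt{\|\xi\|d}$. Hence $d\le(c+\sqrt{c^2+\kappa_1})^2\|\xi\|$, which is the bound stated in [14, Theorem 7].

## 6 Conclusion

The restriction to bounded sets in the theorem of Ye, Yuan, Zeng and Zhang is what allows an elementary proof. Polyhedra can be cut down to polytopes, on which a convex inequality is decided at the vertices. A ball centered at a solution is preserved by the proximal step and by the projection onto $P$, so all estimates hold on one ball. The local theorem, the bounded theorem and the modulus therefore come from a single argument.
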